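\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\title{On the convergence of fictitious play in $3\times3$ games without an internal indifferent point: a counterexample and a short proof of the corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fictitious play is a basic learning rule for finding Nash equilibria (NE). The main theorem of Wu, Mu and Yang (arXiv:2412.19216) asserts that its continuous-time version (CFP) approaches equilibrium in all $3\times3$ games without an internal indifferent point (IIP). In this paper, we show that this theorem is false, so it has no proof at full strength. We give a nondegenerate integer game without IIP in which CFP runs around a closed polygon, and the failure persists on open sets of games and initial points. We then give a short, self-contained proof of a corrected theorem: in a nondegenerate $3\times3$ game without IIP, CFP converges to a NE unless the pure best responses form one of two explicit patterns. Both patterns contain counterexamples. The corrected theorem covers all such games with a pure NE or with several NEs. Its proof uses piecewise linear Lyapunov functions and needs no projection, Poincar\'e map or earlier convergence theorem.
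\end{abstract}

\section{Introduction}

Fictitious play (FP), due to Brown \cite{brown}, lets each player of a repeated game best respond to the empirical distribution of the opponent's past actions. These distributions approach the set of Nash equilibria (NE) in zero-sum games \cite{robinson}, games with identical interests \cite{mondererShapley} and nondegenerate $2\times n$ games \cite{berger2005}. For continuous-time fictitious play (CFP), the same holds in nondegenerate quasi-supermodular games with diminishing returns \cite{berger2007}.

However, three strategies for each player are enough to produce cycles \cite{shapley} and more complicated behavior \cite{sparrow}. In these examples some belief makes a player indifferent among all three strategies. Wu, Mu and Yang \cite{wmy} call such a belief an \emph{internal indifferent point} (IIP). Their main result \cite[Theorem 3.1]{wmy} asserts that CFP always approaches equilibrium in a $3\times3$ game in which neither player has an IIP. Their argument projects the dynamics to a square, computes Poincar\'e maps when the NE is unique, and uses saddle equilibria when it is not.

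Planar arguments work well when one player has two strategies \cite{metrick,berger2005,liang}, or when both players choose scalar actions \cite{ghosh}. For $3\times3$ games there is an obstacle: the projection of a trajectory need not solve the planar system studied in \cite{wmy}. We show that this affects the truth of the theorem as well as its proof.

This paper makes three contributions. First, we disprove \cite[Theorems 3.1 and 3.2]{wmy} by a periodic orbit that can be checked from a nine-line table of integers. Second, we prove the corrected theorem, which excludes two patterns of pure best responses, and we show that neither exclusion can be dropped. Third, we prove convergence for all patterns when the indifferent lines are parallel, a case in which the planar system of \cite{wmy} is valid.

Several ingredients come from the literature. That play moves along improving deviations is the improvement principle of Monderer and Sela \cite{mondererSela}, who applied it to $2\times3$ games; see also \cite{sela,berger2007}. Our ordering of the strategies is a weighted form of diminishing returns \cite{berger2007}, and it makes algebraic the observation of \cite{wmy} that each simplex contains at most two indifferent lines. The conserved quantity in Lemma \ref{lem:H} is the $2\times2$ case of the familiar one for zero-sum games \cite{harris}. Cycles with geometrically growing runs go back to Shapley \cite{shapley}; for their analysis see \cite{krishna,biggar}. To our knowledge, the counterexamples, the elimination lemma (Lemma \ref{lem:elim}) and the corrected theorem are new. None of the cited results is assumed in the proofs.

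Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:main} states and proves the main results. Section \ref{sec:further} locates the error in \cite{wmy} and shows that the counterexample is robust. Section \ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:prelim}

\subsection{Games and Nash Equilibrium}

Let $(A,B)$ be a pair of $3\times3$ payoff matrices. Player A chooses a row and Player B a column. Their mixed strategies $\x\in\Delta_A$ and $\y\in\Delta_B$ lie in simplices with vertices $e_1,e_2,e_3$. The best response regions are
\[
Z^A_i=\{\y\in\Delta_B:(A\y)_i=\max_k(A\y)_k\},\qquad
Z^B_j=\{\x\in\Delta_A:(\x^TB)_j=\max_l(\x^TB)_l\}.
\]
A profile is a NE if every pure strategy of positive weight is a best response.

The game is \emph{without IIP} if no $\y\in\Delta_B$ makes the three entries of $A\y$ equal, and no $\x\in\Delta_A$ makes the three entries of $\x^TB$ equal. We call it \emph{parallel} if this holds even on the whole planes $\sum y_j=1$ and $\sum x_i=1$. In the language of \cite{wmy}, the indifferent points then do not exist.

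The game is \emph{nondegenerate} if each pure strategy has a unique best response. This is also the standing assumption in the proof in \cite{wmy}. We then write $\alpha(j)$ for the best row against column $j$ and $\beta(i)$ for the best column against row $i$, and we display $\alpha$ and $\beta$ as triples.

\subsection{Fictitious Play}

A \emph{CFP} is a locally absolutely continuous path $(\x,\y):[t_0,\infty)\to\Delta_A\times\Delta_B$, with $t_0>0$, such that for almost every $t$
\[
\dot\x=(e_i-\x)/t,\qquad \dot\y=(e_j-\y)/t,
\]
where $i$ is a pure best response to $\y(t)$ and $j$ is a pure best response to $\x(t)$. We say that $(i,j)$ is \emph{played} at time $t$. This is the process of \cite{wmy}, with arbitrary tie-breaking. Rescaling time changes $t_0$ to any other positive value. For the cumulative vectors $X=t\x$ and $Y=t\y$, the equations become
\begin{equation}\label{eq:cfp}
\dot X=e_i,\qquad \dot Y=e_j .
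\end{equation}

\section{Main Results and Methods}\label{sec:main}

\subsection{Ordered Strategies and Main Results}

The absence of an IIP arranges each player's strategies along a line. Below, $f(j)$ is the $j$-th entry of a vector $f$, and $f>f'$ means strict inequality in every entry. We write $A_i$ for the rows of $A$ and $B^j$ for the columns of $B$.

\begin{lemma}\label{lem:order}
In a game without IIP, the rows and columns can be numbered so that, for some vectors $f_1>f_2$ and $g_1>g_2$ in $\mathbb R^3$,
\[
Z^A_1=\{f_1\cdot\y\le0\},\qquad Z^A_2=\{f_2\cdot\y\le0\le f_1\cdot\y\},\qquad Z^A_3=\{0\le f_2\cdot\y\},
\]
and the regions $Z^B_j$ are given in the same way by $g_1\cdot\x$ and $g_2\cdot\x$.
\end{lemma}

\begin{proof}
The compact convex set $A\Delta_B$ misses the line of constant vectors. By separation, there is a $w$ with $\sum w_i=0$ and $w^TA>0$. After a small perturbation, no $w_i$ is zero.

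If $w$ has exactly one positive entry, give that row the number $2$, and put $f_1=|w_1|(A_2-A_1)$ and $f_2=|w_3|(A_3-A_2)$. Then $f_1-f_2=w^TA>0$, and the formulas follow.

Otherwise $w$ has exactly one negative entry, and that row is strictly dominated by a mixture of the others. Give it the number $1$, put $f_2=A_3-A_2$, and take any positive vector $f_1>f_2$. The columns are treated in the same way.
\end{proof}

We call such a numbering \emph{ordered}. It stays ordered if we reverse the rows, which replaces $(f_1,f_2)$ by $(-f_2,-f_1)$. The same holds if we reverse the columns or exchange the players.

\begin{definition}
A nondegenerate game without IIP is \emph{exceptional} if, possibly after exchanging the players, some ordered numbering has
\begin{equation}\label{eq:pattern}
\alpha=(3,3,1)\qquad\text{and}\qquad\beta=(1,1,3)\ \text{ or }\ \beta=(2,1,3).
\end{equation}
\end{definition}

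The first result disproves the main theorem of \cite{wmy}, and the second corrects it.

\begin{theorem}\label{thm:false}
For each of the two patterns in \eqref{eq:pattern}, there is a nondegenerate $3\times3$ game without IIP, having that pattern, in which some CFP does not approach the set of NE.
\end{theorem}

\begin{theorem}\label{thm:true}
Consider a nondegenerate $3\times3$ game without IIP. If it is not exceptional, or if it is parallel, then every CFP converges to a NE.
\end{theorem}

Exceptional games have a simple equilibrium structure.

\begin{proposition}\label{pro:unique}
An exceptional game has exactly one NE, and in it each player mixes two strategies.
\end{proposition}

\begin{proof}
By \eqref{eq:pattern}, $f_2$ has signs $(+,+,-)$ and $g_2$ has signs $(-,-,+)$. Let $(\x,\y)$ be a NE. If $f_2\cdot\y>0$, then $\x=e_3$, so $\y=e_3$ and $f_2\cdot\y<0$. If $f_2\cdot\y<0$, then $x_3=0$, so $y_3=0$ and $f_2\cdot\y>0$. Hence $f_2\cdot\y=0$. This forces $0<y_3<1$, and so $g_2\cdot\x=0$. Row $1$ and column $1$ are then not best responses. The equations $x_1=y_1=f_2\cdot\y=g_2\cdot\x=0$ determine one profile, and it has the stated form.
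\end{proof}

\begin{corollary}\label{cor}
If a nondegenerate $3\times3$ game without IIP has a pure NE or more than one NE, then every CFP converges to a NE.
\end{corollary}

\subsection{Payoff Coordinates}

In this subsection the game is nondegenerate, without IIP, and ordered. Put $p_k=f_k\cdot Y$ and $q_l=g_l\cdot X$ for $k,l\in\{1,2\}$. The signs of these four coordinates determine the best responses, and a \emph{tie} occurs when one of them vanishes. While $(i,j)$ is played,
\begin{equation}\label{eq:pq}
\dot p_k=f_k(j),\qquad \dot q_l=g_l(i).
\end{equation}
Hence \emph{the gaps $p_1-p_2$ and $q_1-q_2$ are positive and strictly increasing}. By nondegeneracy no rate in \eqref{eq:pq} is zero, so the times of ties form a null set.

Arrange the nine \emph{cells} $(i,j)$ in a grid and join adjacent cells by an arrow. In column $j$ the arrows point toward row $\alpha(j)$, and in row $i$ toward column $\beta(i)$. Equivalently,
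\[
(k,j)\to(k+1,j)\iff f_k(j)>0,\qquad (i,l)\to(i,l+1)\iff g_l(i)>0 .
\]
The patterns \eqref{eq:pattern} give the following graph, where the dotted edge may have either direction:
\[
\begin{array}{ccccc}
(1,1)&\cdots&(1,2)&\leftarrow&(1,3)\\
\downarrow&&\downarrow&&\uparrow\\
(2,1)&\leftarrow&(2,2)&\leftarrow&(2,3)\\
\downarrow&&\downarrow&&\uparrow\\
(3,1)&\rightarrow&(3,2)&\rightarrow&(3,3)
\end{array}
\]
A \emph{block} is a set of cells $\{k,k+1\}\times\{l,l+1\}$. It is \emph{cyclic} if its four arrows form a directed cycle.

\begin{lemma}\label{lem:H}
While the played cell $(i,j)$ stays in a cyclic block $\{k,k+1\}\times\{l,l+1\}$, the quantity
\[
H=|g_l(i)|\,|p_k|+|f_k(j)|\,|q_l|
\]
is constant.
\end{lemma}

\begin{proof}
The sign of $p_k$ determines $i$, and the sign of $q_l$ determines $j$. So $H$ is a continuous piecewise linear function of $(p_k,q_l)$. Each cell has one incoming and one outgoing arrow in the block, so one of $|p_k|,|q_l|$ grows and the other shrinks. Their speeds are $|f_k(j)|$ and $|g_l(i)|$. Thus $\dot H=0$ almost everywhere.
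\end{proof}

\begin{lemma}\label{lem:walk}
Along a CFP, each bounded time interval contains only finitely many ties. At each tie after $t_0$, the played cell moves along one arrow, or along two consecutive arrows of a block.
\end{lemma}

\begin{proof}
The times of ties form a closed set, so for the first claim it suffices to show that they are isolated. If only one coordinate vanishes at time $s$, its rate is constant and nonzero near $s$. The tie is then isolated, and play moves along an arrow.

Suppose that there is a double tie $p_k=q_l=0$ at time $s$. Take an interval $I$ around $s$ on which the other two coordinates do not vanish. On $I$, play stays in $Q=\{k,k+1\}\times\{l,l+1\}$. This block is not cyclic, since otherwise $H$, and hence $p_k$, would vanish throughout $I$. So an open interval $J\subset I$ without double ties contains at most three switches.

If such a $J$ begins at a double tie, then $|p_k|$ and $|q_l|$ both grow in its first cell, and no later tie occurs in $I$. The double ties form a closed null set, so if $I$ contained two of them, some $J$ would both begin and end at one. Hence $s$ is the only double tie in $I$, and it is isolated among all ties.

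Both $|p_k|$ and $|q_l|$ shrink just before $s$ and grow just after $s$. So play passes from a source of $Q$ to a sink of $Q$. These are joined by one arrow if they are adjacent, and by two if they are opposite.
\end{proof}

A CFP therefore traces a directed \emph{walk} in the grid. When two arrows are used at once, the intermediate cell takes no time and introduces no new row or column.

The next lemma is the main tool. It forces Player A to give up one of the outer rows.

\begin{lemma}[Elimination]\label{lem:elim}
Suppose that $g_2(1)<0<g_2(3)$, and that some vector $f$ satisfies $f_2<f<f_1$ and $f(2)\ge0\ge f(3)$. Suppose also that $f(1)\ge f(2)$, or that column $1$ is eventually not played. Then one of the rows $1$ and $3$ is eventually not played.
\end{lemma}

\begin{proof}
Write $g=g_2$. Define $U$ according to the row played and $W$ according to the column played:
\[
\begin{array}{l|ccc}
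\text{row or column}&1&2&3\\ \hline
U,\ \text{if } g(2)<0& g(1)p_1& g(2)p_1& g(3)p_2+g(2)(p_1-p_2)\\
U,\ \text{if } g(2)>0& g(1)p_1-g(2)(p_1-p_2)& g(2)p_2& g(3)p_2\\
W& -f(2)q_2-\big(f(1)-f(2)\big)q_1& -f(2)q_2& -f(3)q_2
\end{array}
\]
Neighboring formulas agree at ties, so $U$ and $W$ are continuous.

Let $(i,j)$ be played. The first term of $U$ is $g(i)p_1$ if $g(i)<0$, and $g(i)p_2$ if $g(i)>0$. Since $\dot p_2<f(j)<\dot p_1$, its derivative is less than $g(i)f(j)$. Any further term is a negative multiple of the increasing gap $p_1-p_2$. Hence
\[
\dot U<g(i)f(j).
\]
Next, we have
\[
W\ge0\qquad\text{and}\qquad \dot W\le-g(i)f(j)
\]
in columns $2$ and $3$. If $f(1)\ge f(2)$, both inequalities also hold in column $1$, where $q_1,q_2\le0$ and $\dot q_1>g(i)$. Under either hypothesis they therefore hold at all late times.

So $\dot U+\dot W$ is eventually negative. It takes finitely many values, so $U+W\to-\infty$, and hence $U\to-\infty$. But $U\ge0$ in row $1$ if $g(2)<0$, and $U\ge0$ in row $3$ if $g(2)>0$.
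\end{proof}

\subsection{Proof of Main Results, Part I: Nonconvergence}

\begin{proof}[Proof of Theorem \ref{thm:false}]
Consider the game
\begin{equation}\label{eq:game}
A=\begin{bmatrix}-1&-12&30\\0&0&0\\1&12&-32\end{bmatrix},\qquad
B=\begin{bmatrix}1&0&-1\\14&0&-15\\-28&0&27\end{bmatrix}.
\end{equation}
It is nondegenerate, with $\alpha=(3,3,1)$ and $\beta=(1,1,3)$. Moreover,
\begin{equation}\label{eq:noIIP}
\begin{aligned}
31(A_2-A_1)-30(A_3-A_2)&=(1,12,30)>0,\\
28(B^2-B^1)-29(B^3-B^2)&=(1,43,1)^T>0.
\end{aligned}
\end{equation}
So no belief in either simplex makes all three payoffs equal, and the numbering is ordered.

Start at $t=71$ and follow the table. The cell in the last column is played until the time on the next line.
\begin{center}
\begin{tabular}{rccccc}
\toprule
$t$&$X$&$Y$&$AY$&$X^TB$&play\\
\midrule
$71$ &$(42,18,11)$&$(24,33,14)$&$(0,0,-28)$   &$(-14,0,-15)$ &$(2,2)$\\
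$72$ &$(42,19,11)$&$(24,34,14)$&$(-12,0,-16)$ &$(0,0,-30)$   &$(2,1)$\\
$88$ &$(42,35,11)$&$(40,34,14)$&$(-28,0,0)$   &$(224,0,-270)$&$(3,1)$\\
$96$ &$(42,35,19)$&$(48,34,14)$&$(-36,0,8)$   &$(0,0,-54)$   &$(3,2)$\\
$98$ &$(42,35,21)$&$(48,36,14)$&$(-60,0,32)$  &$(-56,0,0)$   &$(3,3)$\\
$99$ &$(42,35,22)$&$(48,36,15)$&$(-30,0,0)$   &$(-84,0,27)$  &$(2,3)$\\
$100$&$(42,36,22)$&$(48,36,16)$&$(0,0,-32)$   &$(-70,0,12)$  &$(1,3)$\\
$112$&$(54,36,22)$&$(48,36,28)$&$(360,0,-416)$&$(-58,0,0)$   &$(1,2)$\\
$142$&$(84,36,22)$&$(48,66,28)$&$(0,0,-56)$   &$(-28,0,-30)$ &\\
\bottomrule
\end{tabular}
\end{center}
On each of the eight intervals, the row played maximizes $AY$ and the column played maximizes $X^TB$ at both endpoints. By linearity they do so throughout, and they are the unique maximizers in the interior. So the path solves \eqref{eq:cfp} on $[71,142]$ under any tie-breaking rule.

The last line is twice the first. Hence $X(2t)=2X(t)$ and $Y(2t)=2Y(t)$ extend the path to a CFP on $[71,\infty)$. At every time $71\cdot2^n$ it returns to
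\[
\x=\tfrac1{71}(42,18,11),\qquad \y=\tfrac1{71}(24,33,14).
\]
This profile is not a NE, because row $3$ has positive weight and is not a best response. The set of NE is closed, so the path does not approach it.

\ref{app:second} gives a game with $\beta=(2,1,3)$ that is checked in the same way.
\end{proof}

\subsection{Proof of Main Results, Part II: Nonexceptional Games}

\begin{proof}[Proof of Theorem \ref{thm:true} for nonexceptional games]
If the walk is finite, one cell $(i,j)$ is eventually played forever. Then $(\x,\y)\to(e_i,e_j)$, which is a NE because best response regions are closed.

Suppose that the walk is infinite. Discard an initial part, so that every arrow it uses is used infinitely often. The walk contains a directed cycle, so it meets at least two rows and two columns.

\paragraph{Case 1: two rows and two columns.}
The walk stays in a cyclic block $\{k,k+1\}\times\{l,l+1\}$. By Lemma \ref{lem:H}, $p_k$ and $q_l$ are bounded, so $f_k\cdot\y\to0$ and $g_l\cdot\x\to0$. The weights of the unused strategies also tend to $0$. Exactly one profile supported on the block has $f_k\cdot\y=g_l\cdot\x=0$, so the CFP converges to it. It is a NE by Lemma \ref{lem:order}.

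We show that the remaining cases cannot occur.

\paragraph{Case 2: three rows and two columns, or vice versa.}
By symmetry, let the walk meet all rows and the columns $2$ and $3$. It crosses between rows $k$ and $k+1$ in both directions, so $f_k(2)f_k(3)<0$ for $k=1,2$. As $f_1>f_2$, these signs are the same for both $k$. After reversing the rows if necessary, $f_k(2)>0>f_k(3)$.

The walk enters row $3$ at $(3,2)$ and leaves it from $(3,3)$, so $g_2(3)>0$. It enters row $1$ at $(1,3)$ and leaves it from $(1,2)$, so $g_2(1)<0$. Lemma \ref{lem:elim} with $f=(f_1+f_2)/2$ gives a contradiction.

\paragraph{Case 3: all rows and columns, with $\alpha(2)=2$ or $\beta(2)=2$.}
The walk enters each outer row and column, so both $\alpha$ and $\beta$ take the values $1$ and $3$. By symmetry, let $\alpha=(3,2,1)$. Then row $3$ is entered at $(3,1)$ and row $1$ at $(1,3)$. These two cells must have exits, so $\beta(3)\ne1$ and $\beta(1)\ne3$.

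Since $\beta$ takes both values $1$ and $3$, it follows that $\beta(3)=3$ or $\beta(1)=1$. Reversing both rows and columns interchanges these alternatives and preserves the earlier conditions. So let $\beta(3)=3$, which gives $g_2(1)<0<g_2(3)$. Since $\alpha=(3,2,1)$, we can choose $f_2<f<f_1$ with $f(1)>f(2)=0>f(3)$. Lemma \ref{lem:elim} again gives a contradiction.

\paragraph{Case 4: all rows and columns, with $\alpha(2)\ne2$ and $\beta(2)\ne2$.}
After reversals, $\alpha(2)=3$ and $\beta(2)=1$. The arrows at the center are then
\[
(1,2)\to(2,2)\to(3,2),\qquad (2,3)\to(2,2)\to(2,1).
\]
To visit row $1$, the walk must use one of the routes $R,R'$ below. To visit column $3$, it must use $C$ or $C'$.
\[
\begin{aligned}
R&:\ (2,1)\to(1,1)\to(1,2), &\qquad R'&:\ (2,3)\to(1,3)\to(1,2),\\
C&:\ (3,2)\to(3,3)\to(2,3), &\qquad C'&:\ (1,2)\to(1,3)\to(2,3).
\end{aligned}
\]
The symmetry $\sigma(i,j)=(4-j,4-i)$ exchanges the players and reverses both orders. It preserves the central arrows and interchanges $R$ with $C$. The routes $R'$ and $C'$ are incompatible, so by $\sigma$ we may assume that $C$ is used. Thus $\beta(3)=3$.

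If $\alpha(1)=3$, then $R$ is absent and $R'$ is used. This gives $\alpha(3)=1$ and $\beta(1)\ne3$, so the game is exceptional, contrary to assumption.

Hence $\alpha(1)\ne3$, and no arrow enters $(3,1)$. The walk can then leave column $1$ only by $(1,1)\to(1,2)$, and so it can enter that column only by $(2,2)\to(2,1)$. Therefore $R$ is used as well, and the block $Q=\{1,2\}\times\{1,2\}$ is cyclic.

Let the walk take the arrow $(2,2)\to(2,1)$ at time $s$, so that $q_1(s)=0$ and $p_2(s)\le0\le p_1(s)$. It must continue along $R$, and it uses at most two arrows at one instant. So it next leaves $Q$ at a time $s'>s$. Suppose that it leaves into row $3$. Then $p_2(s')=0$, and Lemma \ref{lem:H} gives
\[
|g_1(2)|\,p_1(s')\le H(s')=H(s)=|g_1(2)|\,p_1(s).
\]
Hence $p_1(s')-p_2(s')\le p_1(s)-p_2(s)$, although this gap is strictly increasing. So the walk leaves $Q$ into column $3$, necessarily by the arrow $(1,2)\to(1,3)$.

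The assumption that both $R$ and $C$ are used is invariant under $\sigma$. So the same argument yields the arrow $(2,3)\to(1,3)$. The walk thus reaches $(1,3)$, and this cell has no exit. This contradicts the walk being infinite.
\end{proof}

\subsection{Proof of Main Results, Part III: Parallel Games}

\begin{proof}[Proof of Theorem \ref{thm:true} for parallel games]
By Part II we may assume \eqref{eq:pattern}. Then $f_1$ and $f_2$ each take both signs. So the line $f_k\cdot\y=0$ in the plane $\sum y_j=1$ cuts $\Delta_B$ in a segment. Rows $k$ and $k+1$ tie on that segment, and hence on the whole line.

Since the game is parallel, the two lines do not meet. Thus $f_1=cf_2+d\,(1,1,1)$ for some $c,d$. Evaluating on the two segments and using $f_1>f_2$ gives $d>0$ and $c>0$. The same holds for $g_1,g_2$. After multiplying the four vectors by positive constants, we have
\[
p_1=p_2+t,\qquad q_1=q_2+t .
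\]

Let $\iota_t(u)$ equal $1$, $2$ or $3$ according as $u<-t$, $-t\le u\le0$ or $u>0$. While $(i,j)$ is played, put
\[
E=\int_0^{p_2}g_2(\iota_t(u))\,du-\int_0^{q_2}f_2(\iota_t(u))\,du,\qquad D=g_2(i)p_2-f_2(j)q_2 .
\]
Then $E$ is continuous. Within each cell, $E-D$ is a constant multiple of $t$, and $\dot D=0$ by \eqref{eq:pq}. So $t\dot E=E-D$.

Recall that $g_2$ has signs $(-,-,+)$ and $f_2$ has signs $(+,+,-)$. Let $m$ and $M$ be the least and greatest absolute values of their entries. Both $D$ and $E$ lie between $m(|p_2|+|q_2|)$ and $M(|p_2|+|q_2|)$. Hence $t\dot E\le(1-m/M)E$, and
\[
|p_2|+|q_2|=O(t^{1-m/M})=o(t).
\]
In particular, $p_1,q_1>0$ eventually. So $x_1$, $y_1$, $f_2\cdot\y$ and $g_2\cdot\x$ all tend to $0$, and the CFP converges to the NE of Proposition \ref{pro:unique}.
\end{proof}

\section{Further Discussion}\label{sec:further}

\subsection{Comparison}

The projection in \cite{wmy} is a central projection from the indifferent point. It is therefore a ratio $\varphi=L/N$ of linear forms. Along the time-changed dynamics $\dot\x=e_i-\x$, it satisfies
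\[
\frac{d}{dt}\varphi(\x)=\frac{N(e_i)}{N(\x)}\big(\varphi(e_i)-\varphi(\x)\big).
\]
The planar system \cite[equation (9)]{wmy} omits the factor $N(e_i)/N(\x)$. This factor depends on the coordinate that the projection discards. It also differs between the two players, so a common change of time does not remove it. Projected trajectories need not be straight within a cell, and the similar-triangle formulas for the Poincar\'e maps do not apply to them. Up to symmetry, our cycle follows the very eight-cell path treated in the proof of \cite[Theorem 3.2]{wmy}.

In a parallel game the projection is affine and the factor equals $1$, and Part III confirms convergence. Corollary \ref{cor} establishes, for the true dynamics, the conclusions of \cite{wmy} for games with a pure NE or with several NEs. Its proof replaces the Poincar\'e maps, the existence of saddles and the appeal to the $2\times n$ theorem \cite{berger2005} by Lemmas \ref{lem:H} and \ref{lem:elim}.

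\subsection{Robustness of the Counterexample}

The theorem of \cite{wmy} cannot be rescued by restricting it to generic games or generic initial points.

\begin{proposition}
There are a neighborhood of the game \eqref{eq:game}, consisting of nondegenerate games without IIP, and a nonempty open set of initial points, such that for these games and initial points CFP does not approach the set of NE.
\end{proposition}

\begin{proof}
In the game \eqref{eq:game}, start a round with $AY=(0,0,-u)$ and $X^TB=(-v,0,-w)$, where the direction of $(u,v,w)$ is close to that of $(28,14,15)$. Every tie in the table is a single tie, so play visits the same eight cells. Their durations are
\[
\begin{aligned}
\tau_1&=v/14, & \tau_2&=u-12\tau_1,\\
\tau_3&=\tau_2/2, & \tau_4&=(w+15\tau_1+3\tau_3)/27,\\
\tau_5&=(\tau_3+12\tau_4)/32,\qquad & \tau_6&=(u+2\tau_5)/30,\\
\tau_7&=27\tau_5-15\tau_6, & \tau_8&=5\tau_7/2 .
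\end{aligned}
\]
The next round starts from $(u',v',w')$, where
\[
u'=u+2(\tau_5+\tau_6+\tau_7),\qquad w'=\tau_8,\qquad v'+w'=v+w+\tau_1+\dots+\tau_6 .
\]
This return map is linear. In the coordinates $(\tau_1,\tau_2,\tau_4)$ its matrix is
\[
\begin{bmatrix}
11/10&13/640&23/80\\
-62/5&107/160&337/20\\
-19/30&229/5760&1439/720
\end{bmatrix},
\]
with characteristic polynomial $(\mu-2)(\mu^2-\frac{509}{288}\mu+\frac12)$. The eigenvalue $2$ has eigenvector $(1,16,2)$. The other two eigenvalues are positive with sum less than $2$. So there is an arbitrarily small closed neighborhood $K$ of the direction of $(1,16,2)$ that is mapped into its own interior.

Now perturb the game. Subtracting $A_2$ from every row of $A$, and $B^2$ from every column of $B$, does not change best responses, so the same coordinates are available. The strict inequalities \eqref{eq:noIIP}, the pattern $(\alpha,\beta)$, the order of the eight switches and the invariance of $K$ all persist. A CFP starting near a fixed interior point of the first side of the polygon reaches $K$ at the end of its first round. It then repeats the eight cells forever.

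Thus $\y(t)$ visits the disjoint compact sets $Z^A_1$ and $Z^A_3$ at arbitrarily late times, and it does not converge. The perturbed game is exceptional, so by Proposition \ref{pro:unique} its set of NE is a single point. The CFP does not approach it.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

The absence of an IIP does not make CFP converge in $3\times3$ games. In particular, CFP can cycle robustly in a $3\times3$ game whose only NE has support of size $2\times2$. Among nondegenerate games without IIP, failure occurs for exactly two patterns of pure best responses, up to symmetry. For all other patterns, play is eventually confined to one cell or one cyclic block, and CFP converges.

Some questions are left open. Within the exceptional patterns convergence depends on the sizes of the payoffs, and we have not determined exactly when it holds. We have also not treated degenerate games or discrete time.

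\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\section{The other case for Theorem \ref{thm:false}}\label{app:second}

Consider
\[
A=\begin{bmatrix}-3&-44&66\\0&0&0\\1&16&-28\end{bmatrix},\qquad
B=\begin{bmatrix}-1&0&-2\\100&0&-190\\-175&0&295\end{bmatrix}.
\]
This game is nondegenerate, with $\alpha=(3,3,1)$ and $\beta=(2,1,3)$. It is without IIP and ordered, because
\[
2(A_2-A_1)-5(A_3-A_2)=(1,8,8),\qquad 7(B^2-B^1)-4(B^3-B^2)=(15,60,45)^T .
\]
Start at $t=58$ from $X=(25,20,13)$ and $Y=(22,21,15)$. The middle entries of $AY$ and $X^TB$ are zero, and the others evolve as follows.
\begin{center}
\small
\begin{tabular}{c|ccccccccc}
\toprule
$t$&$58$&$61$&$75$&$83$&$86$&$88$&$91$&$101$&$116$\\
\midrule
$(AY)_1$&$0$&$-132$&$-174$&$-198$&$-330$&$-198$&$0$&$660$&$0$\\
$(AY)_3$&$-62$&$-14$&$0$&$8$&$56$&$0$&$-84$&$-364$&$-124$\\
$(X^TB)_1$&$-300$&$0$&$1400$&$0$&$-525$&$-875$&$-575$&$-585$&$-600$\\
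$(X^TB)_3$&$-15$&$-585$&$-3245$&$-885$&$0$&$590$&$20$&$0$&$-30$\\
play&$(2,2)$&$(2,1)$&$(3,1)$&$(3,2)$&$(3,3)$&$(2,3)$&$(1,3)$&$(1,2)$&\\
\bottomrule
\end{tabular}
\end{center}
Each played cell is a pair of best responses at both ends of its interval, and $X$ and $Y$ have doubled at $t=116$. So the path extends to a CFP that returns to its initial profile at every time $58\cdot2^n$. That profile is not a NE, since row $3$ has positive weight and is not a best response.

\end{document}
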